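\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}

\title{Grouping acts as optional stopping:\\ the exact worst-case FDR of multi-layer LORD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online multi-layer procedures test a stream of hypotheses that is partitioned into groups in several ways, and aim to control the false discovery rate (FDR) among the groups of each partition. Wang and Dai proved that multi-layer LORD controls the FDR at the time of the $k$-th discovery. We show that this guarantee does not extend to fixed times, even for independent Gaussian statistics. For independent p-values and any positive nonincreasing spending sequence, we determine the worst case exactly. With two or more layers, it is the value of an optimal stopping problem of Chow--Robbins type. With one layer, it is the strictly smaller value obtained when stopping must be announced one step ahead. Both values exceed the nominal level $\alpha$ whenever $\alpha\le0.2$, and both are $\alpha\log(1/\alpha)+O(\alpha)$. Changing the spending schedule does not remove the logarithm. Consider any investing rule whose levels are positive, depend only on past decisions and obey a linear budget. If each discovery from the $k_0$-th on commits it to spend at least $\rho$ on further tests, its worst-case group-level FDR is at least $\rho\log\{1/(\rho k_0)\}-9\rho$. A warm-up version of LORD attains this bound up to $O(\rho)$ when $\rho k_0\le1$.
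\end{abstract}

\section{Introduction}

A screening program often meets the same object more than once. An siRNA that failed in one delivery capsule is tried in another, and a product change that failed on one user segment is tried on the next. The list finally reported is a list of siRNAs or of product changes, so the error rate should be controlled among groups of tests. Once a group is on the list, it is natural to stop charging its later members to the group-level error budget.

\citet{wang2025} built online multi-layer procedures on this principle. Each partition, or layer, runs its own online rule and ignores members of the groups that it has already discovered. A hypothesis is rejected if it passes in all remaining layers. Their multi-layer LOND controls the FDR at every fixed time. For multi-layer LORD, the most powerful of their methods in simulations, their Theorem~3 gives control of the modified FDR, and of the FDR at the time of the $k$-th discovery. Their summaries describe this as FDR control without qualification. We ask how far that theorem can be strengthened.

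Mathematically, let $\FDR^m(n)$ be the expected proportion of null groups among those discovered in layer $m$ by a fixed time $n$. We want the supremum of $\FDR^m(n)$ when the p-values are independent, and the hypotheses, their order and their groups are all fixed in advance. The analyst makes no data-dependent choice in this problem.

Without groups, much is known. \citet{foster2008} introduced $\alpha$-investing and \citet{aharoni2014} generalized it. \citet{jm2015} introduced LORD and bounded its FDR at discovery times. \citet{jm2018} and \citet{ramdas2017} obtained fixed-time control under independence for monotone rules such as LORD++, in which an extra rejection never lowers a later level. \citet{fisher2021} weakened this condition to monotonicity of the total number of rejections. \citet{xu2022} controlled the expected supremum of the false discovery proportion by a modified LORD, and \citet{xu2026} recently improved LOND-type procedures through closure arguments. The quantity $\alpha\log(1/\alpha)$ arises when the rejection set or the stopping time is chosen after seeing the data; see \citet{su2018} and, for the online Benjamini--Hochberg procedure, \citet[Theorems 3.4 and 3.5]{fischer2024}.

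For grouped hypotheses tested offline, the p-filter of \citet{barber2017} controls the FDR in all layers under independence, with no logarithmic correction. \citet{katsevich2023} showed that filtering a rejection set afterwards can inflate its FDR, and gave a remedy. Since the multi-layer procedures account for errors directly at the group level, one might expect independence to protect them as it protects LORD++ and the p-filter.

It does not. A false discovery raises the next few levels, so it can cause a true group to be discovered early. A later, stronger member of that group is then ignored, and no longer replenishes the budget when it is needed. The procedure may never discover anything again. Thus a fixed stream can stop the procedure exactly when its false discovery proportion is high. Our contributions are as follows.
\begin{itemize}
\item We find the exact worst-case FDR of multi-layer LORD under independence, for every number of layers and every positive nonincreasing spending sequence. A second layer strictly increases it, and further layers do not.
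\item We show that adding a group layer also destroys FDR control among the individual hypotheses. In an explicit stream of 200 hypotheses, both layers fail at $\alpha=0.1$.
\item We prove a lower bound for all decision-based investing rules with positive levels, a linear budget and a guaranteed reward, including LORD++. A matching upper bound shows how long such a rule must wait before granting its full reward.
\end{itemize}

Section~\ref{model} gives the model and Section~\ref{algorithms} the procedures. Section~\ref{result} states the theorems. Section~\ref{numerical} contains numerical bounds and the explicit example, and Section~\ref{discussion} discusses the scope of the results.

\section{Model Framework}\label{model}

A \emph{design} consists of a length $n$, $M$ partitions of $[n]=\{1,\dots,n\}$, a set of true null hypotheses, and the joint law of the p-values $p_1,\dots,p_n$. All of these are nonrandom. We call a non-null hypothesis a \emph{signal}. The same p-value $p_i$ is used in every layer, which is one of the options in \citet{wang2025}.

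A group is \emph{null} if all of its members are null. It is \emph{discovered} when one of its members is first rejected. Let $V^m$ and $T^m$ be the numbers of null and non-null groups of layer $m$ discovered by time $n$. Put
\[
f(s,j)=\frac{s}{(s+j)\vee1},\qquad \FDP^m(n)=f(V^m,T^m),\qquad \FDR^m(n)=\E\,\FDP^m(n).
\]
For $t<n$, define $\FDP^m(t)$ in the same way from the design restricted to $[t]$. These are the definitions of \citet{wang2025}.

A design is \emph{Gaussian} if $p_i=2\Phi(-|X_i|)$ for independent $X_i\sim N(\mu_i,1)$, where $\mu_i=0$ exactly for the nulls.

\section{Algorithms}\label{algorithms}

\subsection{The multi-layer version of an online rule}

A \emph{rule} is a function $a$ from finite binary words to $(0,1)$. The word $h$ records the outcomes of past tests, with 1 for a rejection, and $a(h)$ is the next level. Algorithm~\ref{alg} applies the construction of \citet{wang2025} to an arbitrary rule.

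\begin{algorithm}[ht]
\caption{Multi-layer version of a rule $a$}\label{alg}
\begin{algorithmic}[1]
\STATE Start with empty words $h^1,\dots,h^M$ and no discovered groups.
\FOR{$i=1,\dots,n$}
\STATE Call layer $m$ \emph{pending} if the group of $i$ in layer $m$ is undiscovered.
\STATE Set $\delta_i=1$ if $p_i<a(h^m)$ for every pending $m$, and $\delta_i=0$ otherwise.
\STATE Append $\delta_i$ to $h^m$ for every pending $m$.
\STATE If $\delta_i=1$, reject hypothesis $i$ and mark its groups as discovered.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A layer that is not pending \emph{skips} the hypothesis. A hypothesis skipped by all layers changes nothing.

\subsection{Multi-layer LORD and two variants}

Let $\beta_1\ge\beta_2\ge\dots>0$ have sum $\alpha<1$. The \emph{counter} $\zeta(h)$ is one plus the number of trailing zeros of $h$. \emph{Multi-layer LORD} uses $a(h)=\beta_{\zeta(h)}$. This is Algorithm~3 of \citet{wang2025}, with the same sequence in each layer.

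Let $\gamma_1\ge\gamma_2\ge\dots>0$ have sum one, and let $0<w_0\le\alpha$. If $h$ has length $t-1$ and ones at positions $t_1<t_2<\cdots$, the LORD++ rule of \citet{ramdas2017} is
\[
a(h)=w_0\gamma_t+(\alpha-w_0)\gamma_{t-t_1}+\alpha\sum_{j\ge2}\gamma_{t-t_j},
\]
where terms for discoveries that have not occurred are omitted.

Finally, for $\rho\in(0,1)$ and an integer $k_0\ge1$, \emph{warm-up LORD} uses
\[
a(h)=\rho_k\gamma_{\zeta(h)},\qquad \rho_k=\rho\min(1,k/k_0)^2,
\]
when $h$ contains $k-1$ ones.

\section{Theoretical Results}\label{result}

We first treat multi-layer LORD, under the following assumption.

\begin{assumption}\label{as:ind}
The p-values are independent, and $\PP(p_i\le x)\le x$ for every null $i$ and $x\in[0,1]$.
\end{assumption}

\textbf{Remark:} This is stronger than the conditional validity assumed by \citet{wang2025}, so our lower bounds apply to their setting.

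The answer depends on the spending sequence only through
\[
q=1-\prod_{j\ge1}(1-\beta_j)\in[1-e^{-\alpha},\alpha].
\]
Let $Z,Z_0,Z_1,\dots$ be independent, with $\PP(Z=z)=(1-q)q^z$ for $z\ge0$, and put $S_j=Z_0+\dots+Z_j$. One can think of $Z_j$ as the number of false discoveries between the $j$-th and $(j+1)$-th true discoveries. A stopping time $\tau$ for this sequence is \emph{predictable} if each event $\{\tau=j\}$ is determined by $Z_0,\dots,Z_{j-1}$. With $\tau$ ranging over bounded stopping times such that $\tau\ge1$, define
\[
W_1(q)=\sup_{\tau\text{ predictable}}\E\frac{S_\tau}{S_\tau+\tau},
\qquad
W_2(q)=\sup_{\tau}\E\frac{S_\tau}{S_\tau+\tau}.
\]
These are versions of the problem of stopping a running average \citep{chow1965}. Every deterministic $\tau$ gives exactly $q$, by the unbiasedness of the estimator of \citet{haldane1945}.

\begin{Theorem}\label{th:exact}
For multi-layer LORD, the supremum of $\FDR^1(n)$ over all designs with $M$ layers that satisfy Assumption~\ref{as:ind} is
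\[
W_1(q)\quad\text{if }M=1,\qquad\qquad W_2(q)\quad\text{if }M\ge2.
\]
The suprema are unchanged if only Gaussian designs are allowed.
\end{Theorem}

The main step is to build a short pattern of blocks, called a gate, which halts the procedure if and only if the number of false discoveries has reached a given threshold. With one layer, halting costs one more true discovery, and the upper bound shows that this delay cannot be avoided to any advantage. With two layers, the gate can be hidden in the second layer. The next lemma describes the two values.

\begin{Lemma}\label{le:W}
For every $q\in(0,1)$, we have $q<W_1(q)<W_2(q)\le q\{1+\log(1/q)\}$, and
\[
W_1(q)\ge\frac{q\{\log(1/q)-1+q\}}{(1-q)^2},\qquad
W_2(q)\ge\frac{q\log(1/q)}{1-q}-\frac q2 .
\]
Consequently, both values are $\alpha\log(1/\alpha)+O(\alpha)$ as $\alpha\to0$, and both exceed $\alpha$ whenever $\alpha\le0.2$.
\end{Lemma}

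The inflation is caused by the groups. For comparison, the usual leave-one-out argument \citep{jm2018,ramdas2017} gives the following bound.

\begin{Lemma}\label{le:single}
Under Assumption~\ref{as:ind}, if $M=1$ and all groups are singletons, LORD has $\FDR^1(n)\le\alpha/(1-\beta_1)$.
\end{Lemma}

This protection is lost when a group layer is added, as in the simulations of \citet{wang2025}.

\begin{Theorem}\label{th:nested}
Let $M=2$, and let layer 1 consist of singletons. For multi-layer LORD, there is a Gaussian design with
\[
\min\{\FDR^1(n),\FDR^2(n)\}\ge q\{\log(1/q)-13\}.
\]
\end{Theorem}

Next we ask whether another rule could do better. Write $h0^j$ for the word $h$ followed by $j$ zeros. The \emph{reserve}
\[
w(h)=\sum_{j\ge0}a(h0^j)
\]
is the total that the rule will spend if it makes no further discovery.

\begin{assumption}\label{as:rule}
The rule $a$ has the following properties, where $\rho\in(0,1)$ and $k_0\ge1$ is an integer.
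\begin{enumerate}
\item[(a)] There are $A<\infty$ and $\kappa\in[0,1)$ such that, for every word $h$ with $k$ ones, the sum of $a(h')$ over all prefixes $h'$ of $h$ is at most $A+\kappa k$.
\item[(b)] If $h$ ends in a one and contains at least $k_0$ ones, then $w(h)\ge\rho$.
\end{enumerate}
\end{assumption}

\textbf{Remark:} Part (a) is the usual investing budget, and (b) says that discoveries are rewarded. The timing of the spending is arbitrary and may depend on the whole word. LORD satisfies the assumption with $(\rho,k_0)=(\alpha,1)$, LORD++ with $(\alpha,2)$, and warm-up LORD with its own $(\rho,k_0)$.

\begin{Theorem}\label{th:all}
For every rule satisfying Assumption~\ref{as:rule} and every $M\ge1$, Algorithm~\ref{alg} has
\[
\sup\FDR^1(n)\ge\rho\Big(\log\frac1{\rho k_0}-9\Big).
\]
Here the supremum is over designs with independent p-values, in which null p-values are uniform on $(0,1)$ and each signal p-value is uniform on some interval $(0,u_i)$.
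\end{Theorem}

The bound is attained up to the constant. The idea of holding back early wealth to obtain a time-uniform guarantee is present in \citet{xu2022}; we use a version whose dependence on $k_0$ is explicit. Write $\log_+x=\max(\log x,0)$.

\begin{Theorem}\label{th:warm}
Suppose that $\PP(p_i\le x\mid p_1,\dots,p_{i-1})\le x$ for every null $i$ and $x\in[0,1]$. For any $M$, warm-up LORD satisfies, in every layer $m$,
\[
\E\max_{t\le n}\FDP^m(t)\le\min\Big\{\rho\Big(\log_+\frac1{\rho k_0}+5\Big),\ \rho+\sqrt{8\rho/k_0}\Big\}.
\]
\end{Theorem}

Thus the smallest worst-case FDR among rules satisfying Assumption~\ref{as:rule} is
\[
\rho\log_+\frac1{\rho k_0}+O(\rho),
\]
uniformly in $k_0$ and $M$. For fixed $k_0$, the largest reward compatible with FDR control at level $\alpha$ is $(1+o(1))\,\alpha/\log(1/\alpha)$ as $\alpha\to0$. For a reward $\rho=\lambda\alpha$ with fixed $\lambda\in(0,1)$, a warm-up of order $1/\alpha$ discoveries is both necessary and sufficient.

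All proofs are in Appendix A.

\section{Numerical Studies}\label{numerical}

The numbers in this section are evaluations of proved bounds. No simulation is involved.

\subsection{Size of the worst case}

Table~\ref{tab} evaluates Lemmas~\ref{le:W} and~\ref{le:single}. Its entries hold for every positive nonincreasing spending sequence with sum $\alpha$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$\alpha$ & No groups & One layer & Two or more layers & Any number of layers\\
\midrule
$0.10$ & $\le0.112$ & $\ge0.168$ & $\ge0.199$ & $\le0.331$\\
$0.05$ & $\le0.053$ & $\ge0.111$ & $\ge0.130$ & $\le0.200$\\
$0.01$ & $\le0.011$ & $\ge0.036$ & $\ge0.041$ & $\le0.057$\\
\bottomrule
\end{tabular}
\caption{Worst-case fixed-time FDR of multi-layer LORD under independence.}\label{tab}
\end{table}

\subsection{A stream of 200 hypotheses}

Take $\alpha=0.1$ and $\beta_j=\alpha2^{-j}$. The stream has 25 identical stages, each containing the following eight hypotheses in order:
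\[
\text{five nulls},\qquad\text{a signal with }p=0.03\alpha,\qquad\text{one null},\qquad\text{a signal with }p=0.0039\alpha.
\]
The two signals of a stage form a group. The nulls are singletons, with independent uniform p-values. Note that $\beta_6<0.03\alpha<\beta_5$ and $\beta_9<0.0039\alpha<\beta_8$.

Suppose that stage $k$ is entered with counter 1 and no false discovery so far. Put $q_5=1-\prod_{j\le5}(1-\beta_j)$ and $r=(1-q_5)(1-\beta_7)$. With probability $r$, no null of the stage is rejected. The first signal then fails at counter 6, the second passes at counter 8, and the next stage is entered in the same condition.

With probability $q_5$, at least one of the first five nulls is rejected. The first signal then meets a counter of at most 5 and passes, so the second is skipped. With conditional probability at least $1-\alpha$, no null is rejected after the first signal. The next two signals then meet counters 7 and 9 and fail, and so do all later signals. The final FDP is at least $1/(k+1)$. Therefore the group-level FDR is at least
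\[
q_5(1-\alpha)\sum_{k=1}^{25}\frac{r^{k-1}}{k+1}>0.146 .
\]

Now add a layer of singletons. On the events just described, the two counters agree until the signal that the group layer skips. That signal gives one more true individual discovery, and the group layer blocks everything after it. The group-level bound is unchanged, and the individual FDR is at least
\[
q_5(1-\alpha)\sum_{k=1}^{25}\frac{r^{k-1}}{k+2}>0.116 .
\]
Without the group layer, it would be below $0.106$ by Lemma~\ref{le:single}.

\subsection{The same stream for LORD++}

Take one layer, $\alpha=0.05$, $w_0=\alpha/2$ and $\gamma_j=2^{-j}$. Precede the stream by two singleton signals with $p=0.0039\alpha$. Both are rejected, and the next level is $11\alpha/16$. From then on, each test halves the level and each discovery then adds $\alpha/2$.

Until a null is rejected, each stage therefore starts at a level in $[\alpha/2,11\alpha/16]$. It has no null rejection with probability at least $r'=1-11\alpha/8$, in which case only its second signal passes. One of its first five nulls is rejected with probability at least $q_5$, now computed at $\alpha=0.05$. The first signal then passes and leaves a level of at most $1019\alpha/1024$. With conditional probability at least $1-2\alpha$, no later null is rejected. The next two signals that are tested come after six and eight halvings, so they fail, as do all later ones. Hence the FDR is at least
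\[
q_5(1-2\alpha)\sum_{k=1}^{25}\frac{(r')^{k-1}}{k+3}>0.055 .
\]

\section{Discussion}\label{discussion}

Theorem~3 of \citet{wang2025} is consistent with our results, since it concerns a fixed number of discoveries. Theorem~\ref{th:exact} shows exactly what is lost in passing to a fixed number of tests. It also gives an exact calibration: under independence, multi-layer LORD with $M\ge2$ controls all fixed-time FDRs at a level $\alpha_0$, for all designs, if and only if $W_2(q)\le\alpha_0$. Their guarantee for multi-layer LOND is unaffected. A late discovery earns LOND almost no reserve, so LOND has no guaranteed reward.

These are worst-case statements. The Gaussian designs that approach the suprema are very long and have widely varying signal strengths, while the short example uses concentrated signal p-values. We do not claim a comparable inflation for randomly ordered streams. Theorem~\ref{th:all} does not cover rules that halt, rules that use past p-values beyond the decisions, or procedures that use group labels differently from Algorithm~\ref{alg}. It would be useful to know which restrictions on the arrival pattern restore control at the nominal level.

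\section*{Appendix A: Technical Proofs}

\subsection*{A.1 The stopping problems}

For bounded $g$, the geometric law gives
\begin{equation}\label{eq:geo}
\E g(s+Z)=(1-q)g(s)+q\,\E g(s+1+Z).
\end{equation}
Also $\E f(S_1,1)=\sum_{s\ge0}s(1-q)^2q^s=q$.

Fix a horizon $K\ge1$. For general stopping times, define $U_j(s)=\E Y_j(s+Z)$, where
\[
Y_K(s)=f(s,K),\qquad Y_j(s)=\max\{f(s,j),U_{j+1}(s)\}\ \ (1\le j<K),\qquad Y_0=U_1 .
\]
For predictable times, put $F_j(s)=\E f(s+Z,j)$ and $Q_K=F_K$, and for $0\le j<K$ put
\[
C_j(s)=\E Q_{j+1}(s+Z),\qquad Q_j(s)=\max\{F_j(s),C_j(s)\}.
\]
By backward induction, for $j\ge1$, $U_j(s)$ and $Q_j(s)$ are the optimal values over $j\le\tau\le K$ given $S_{j-1}=s$. The optimal values over $1\le\tau\le K$ are $U_0(0)$ and $C_0(0)$. Since $F_0(0)=q\le C_0(0)$, the latter equals $Q_0(0)$. Thus $U_0(0)\uparrow W_2(q)$ and $Q_0(0)\uparrow W_1(q)$ as $K\to\infty$. All these functions are nondecreasing in $s$.

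\begin{Lemma}\label{le:dp}
\emph{(i)} For $s\ge0$ and $0\le j\le K$, we have $(1-q)f(s,j)+qQ_j(s+1)\le Q_j(s)$.

\emph{(ii)} In the definitions of $W_1$ and $W_2$, respectively, it suffices to use the times
\[
\tau=(1+\min\{j\ge0:S_j\ge b_j\})\wedge K,\qquad \tau=\min\{j\ge1:S_j\ge b_j\}\wedge K,
\]
where $K$ and the $b_j$ are positive integers.
\end{Lemma}

\begin{proof}
Let $j<K$. We first show that if $Q_{j+1}(s)>f(s,j)$, then the same holds for all smaller $s$, and likewise for $U_{j+1}$. For $j=0$, the inequality can hold only at $s=0$. For $j\ge1$, each value function is a supremum of $\E f(s+X,j+\sigma)$ over a class of pairs $X\ge0$, $\sigma\ge1$ that does not depend on $s$. The claim follows because
\[
(s+j)\{f(s+X,j+\sigma)-f(s,j)\}=-\sigma+\frac{Xj+\sigma(X+j+\sigma)}{s+X+j+\sigma}
\]
is nonincreasing in $s$.

If $Q_j(s+1)=F_j(s+1)$, the left side of (i) equals $F_j(s)$ by \eqref{eq:geo}. Otherwise $C_j(s+1)>F_j(s+1)$, so $Q_{j+1}(s')>f(s',j)$ for some $s'>s$. Hence $Q_{j+1}(s)>f(s,j)$, and \eqref{eq:geo} gives
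\[
C_j(s)>(1-q)f(s,j)+qC_j(s+1)>F_j(s).
\]
This proves (i), and shows that $\{s:C_j(s)>F_j(s)\}$ is an initial segment of the nonnegative integers. So is $\{s:U_{j+1}(s)>f(s,j)\}$. The optimal times for horizon $K$ therefore have the stated forms, with $b_j\in\{0,1,\dots,\infty\}$. A zero threshold amounts to a shorter horizon. An infinite threshold can be replaced by a large finite one at arbitrarily small cost.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:W}]
Realize the $Z_j$ as the numbers of successes between consecutive failures in independent Bernoulli$(q)$ trials. Then $f(S_j,j)$ is the mean of the first $S_j+j$ trials. Running means form a reverse martingale, so their supremum exceeds $x$ with probability at most $q/x$. Integrating $\min(1,q/x)$ over $(0,1)$ gives the upper bound.

Let $G=1+\min\{j:Z_j\ge1\}$, so that $\PP(G=k)=q(1-q)^{k-1}$. Use $\tau=G\wedge K$ and $\tau=\max(G-1,1)\wedge K$, and let $K\to\infty$. This gives $W_1\ge\E\{1/(G+1)\}$ and $W_2\ge\E\{1/(G\vee2)\}$, which are the stated lower bounds. Both are increasing in $q$. Since $q\ge1-e^{-\alpha}$,
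\[
\frac{W_1(q)}{\alpha}\ge\frac{1-e^{-\alpha}}{\alpha}\sum_{k\ge1}\frac{e^{-\alpha(k-1)}}{k+1}.
\]
The right side decreases in $\alpha$ and exceeds $1.2$ at $\alpha=0.2$. The asymptotic statement follows from $q=\alpha+O(\alpha^2)$.

To see that $W_1>q$, choose $b$ with $b/(b+1)>q$. Take $\tau=1$ if $Z_0\ge b$, and $\tau=K$ otherwise. Since $f(S_K,K)\to q$ almost surely, $W_1\ge q^bb/(b+1)+(1-q^b)q>q$.

Finally, let $K\to\infty$ in the recursions and keep the same letters for the monotone limits. Then $Q_j\le U_j$ for $j\ge1$, $W_1=\E Q_1(Z)$ and $W_2=\E U_1(Z)$. The variable $\Lambda=\sup_{j\ge2}(Z_2+\dots+Z_j+j)/j$ is finite almost surely, and $1-U_2(z)\ge\E\{2/(z+2\Lambda)\}$. So $\liminf_{z\to\infty}z\{1-U_2(z)\}\ge2$, whereas $z\{1-f(z,1)\}\to1$. Thus $f(z,1)-U_2(z)$ is positive for large $z$. It is negative at $z=0$. Consequently
\[
U_1(0)=\E\max\{f(Z,1),U_2(Z)\}>\max\{\E f(Z,1),\E U_2(Z)\}\ge Q_1(0),
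\]
and $W_2>W_1$.
\end{proof}

\subsection*{A.2 The exact worst case}

\begin{proof}[Proof of Theorem~\ref{th:exact}: upper bounds]
Let $\cN$ be the union of the null groups of layer 1. Condition throughout on the p-values outside $\cN$, and take $K=n$. Discoveries refer to layer 1. Let $d_k$ be the time of the $k$-th discovery, with $d_0=0$.

Given the past at $d_k$, the probability $q'$ that a next discovery exists and is false is at most $q$. To see this, put $r_j=1-\prod_{i\ge j}(1-\beta_i)$, so that $r_j=\beta_j+(1-\beta_j)r_{j+1}$. A test at counter $j$ gives a false discovery with conditional probability at most $\beta_j$, and a failed test moves the counter to $j+1$. Backward induction on time bounds the probability in question by $r_j$ whenever the counter is $j$. At $d_k$, this bound is $r_1=q$.

\emph{Any number of layers.} Suppose first that $p_i\ge\beta_i$ for all $i\notin\cN$. Until the first rejection, every layer is pending and has counter $i$ at time $i$. So the first discovery, if any, is false, and the FDR is at most $q\le W_2(q)$.

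Otherwise some $i\notin\cN$ has $p_i<\beta_i$. All counters at time $i$ are at most $i$, so $i$ is rejected, and at least one true discovery is certain. We claim that, if there are $s$ false and $j$ true discoveries at $d_k$, the conditional expectation of $\FDP^1(n)$ is at most $U_j(s)$. This is clear for $k=n$, and we use downward induction on $k$.

If the next discovery is false, the bound becomes $U_j(s+1)$. If it is true, the bound becomes $U_{j+1}(s)\le Y_j(s)$. If there is none, then $j\ge1$ and the FDP is $f(s,j)\le Y_j(s)$. Since $U_j(s+1)\ge Y_j(s)$ and $q'\le q$, the conditional expectation is at most
\[
(1-q)Y_j(s)+qU_j(s+1)=U_j(s).
\]
At $k=0$, this gives $U_0(0)\le W_2(q)$.

\emph{One layer.} We prove the same claim with $Q_j(s)$ in place of $U_j(s)$, for all values of the conditioned p-values. Again $k=n$ is clear. At $d_k$, consider the reference continuation in which all remaining p-values in $\cN$ equal one.

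Suppose that it makes a further discovery, first at time $t^*$. This discovery is true. Then every continuation makes a further true discovery. Indeed, if none occurs before $t^*$, the group of $t^*$ is still undiscovered. False discoveries in the meantime only reset the counter and cause more hypotheses to be skipped. So the counter at $t^*$ is at most its reference value, and $t^*$ is rejected. By the bound $q'\le q$, the number of false discoveries before the next true one is stochastically at most $Z$. By induction and monotonicity, the conditional expectation is at most $\E Q_{j+1}(s+Z)\le Q_j(s)$.

If the reference continuation makes no discovery, the next actual discovery is false or does not exist. Since $Q_j(s+1)\ge f(s,j)$, the conditional expectation is at most $(1-q)f(s,j)+qQ_j(s+1)$. This is at most $Q_j(s)$ by Lemma~\ref{le:dp}(i). At $k=0$, we obtain $Q_0(0)\le W_1(q)$.
\end{proof}

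\begin{proof}[Proof of Theorem~\ref{th:exact}: lower bounds]
Fix $\varepsilon>0$. We use three facts about Gaussian designs.
\begin{enumerate}
\item[(G1)] For every $r$, there is a signal with $\PP(p\ge\beta_r)\le\varepsilon$. We call it a signal of \emph{range} $r$.
\item[(G2)] For every finite list of hypotheses, there is $r$ such that all their p-values are at least $\beta_r$ with probability at least $1-\varepsilon$. We say that $r$ \emph{blocks} the list.
\item[(G3)] For every $r$, there is $D$ with the following property. Suppose that a layer enters a string of $D$ singleton nulls with counter 1. With probability at least $1-\varepsilon$, it leaves with counter at least $r$, and its number of discoveries in the string equals a copy of $Z$ that is independent of the past.
\end{enumerate}
For (G1), take a large mean. For (G2), note that $\beta_r\to0$ and no p-value has an atom at zero. For (G3), note that the number of discoveries along an infinite such string has the law of $Z$, and in particular is finite.

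Fix a time $\tau$ from Lemma~\ref{le:dp}(ii), and an integer $J$ at least as large as its thresholds. Choose $\ell$ with $\sum_{j>\ell}\beta_j\le\varepsilon$, and put $c=J\ell+1$. Below we discard the event $\{S_K\ge J\}$ and a number of events of probability at most $\varepsilon$ each. This number depends only on $J$ and $K$.

\emph{Null blocks.} Let $N_1,\dots,N_J$ be labels of null groups, reused throughout the stream. A null block consists of $\ell$ nulls labelled $N_1$, then $\ell$ labelled $N_2$, and so on up to $N_J$.

Suppose that a block is entered with counter 1, and with exactly $N_1,\dots,N_s$ discovered among these groups. These $s$ groups are skipped. The following ones are discovered in turn, each with probability $1-\prod_{j\le\ell}(1-\beta_j)\in[q-\varepsilon,q]$, until the first failure. The counter then exceeds $\ell$. From that point, the probability that the next discovery is triggered by a null is at most $\varepsilon$, and we discard this event. Couple each attempt on a group with a Bernoulli$(q)$ trial. Outside the discarded events, the block ends with exactly $N_1,\dots,N_{s+Z}$ discovered, for a fresh copy $Z$, and with counter in $(\ell,c]$.

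\emph{Gates.} A gate with threshold $b$ follows a null block and has four parts:
\begin{enumerate}
\item $L$ nulls labelled $N_b$;
\item a signal of range $c$ in a new group $B$;
\item $D$ singleton nulls;
\item a signal of range $c+L+D+1$ in $B$.
\end{enumerate}
Choose $L$ to block the signal in part 2. Choose $r$ to block the entire stream after the gate, and then choose $D$ by (G3). The gates are chosen from last to first, so these choices are not circular.

Suppose that $N_b$ is undiscovered. Part 1 raises the counter above $L$, so part 2 fails. No null in parts 1 and 3 is rejected, because that event has been discarded. Part 4 discovers $B$ and resets the counter to 1. We say that the gate \emph{stays open}.

Suppose instead that $N_b$ is discovered. Part 1 is skipped, and part 2 discovers $B$. Part 3 yields a fresh copy of $Z$ false discoveries and leaves the counter at $r$ or more. Part 4 is skipped. No later hypothesis passes a test in this layer. We say that the gate \emph{closes}. Since the discovered $N_i$ form an initial segment, the gate closes exactly when at least $b$ of them have been discovered.

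\emph{One layer.} For $j=0,\dots,K-2$, present a null block followed by a gate with threshold $b_j$. Finish with a null block, a signal of range $c$ in a new group, and another null block. If gate $j$ is the first to close, the final FDP is $f(S_j+Z_{j+1},j+1)$, where part 3 of the gate supplies $Z_{j+1}$. If no gate closes, it is $f(S_K,K)$. In both cases it equals $f(S_\tau,\tau)$ for the predictable time in Lemma~\ref{le:dp}(ii).

\emph{Two layers.} Null blocks now carry the same labels in both layers. A \emph{joint signal} is a signal of range $c$ with a new label in both layers. Start with a null block and a joint signal, whose label in layer 1 we call $B_0$. For $j=1,\dots,K-1$, present a null block, a gate with threshold $b_j$, and a joint signal. End with a null block. In layer 2, the members of a gate have the labels listed above. In layer 1, they all have label $B_0$, so that layer skips them.

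The two counters agree during the null blocks until a gate closes. If a gate stays open, both counters are at most $c$ after it, and the joint signal resets them both. Suppose that gate $j$ is the first to close. Every later hypothesis that is pending in layer 1 is a joint signal or belongs to an undiscovered $N_i$. It is therefore pending in layer 2 as well, and fails there. The final FDP in layer 1 is $f(S_j,j)$. If no gate closes, it is $f(S_K,K)$. Thus it equals $f(S_\tau,\tau)$ for the second time in Lemma~\ref{le:dp}(ii).

In both constructions, for a constant $C$ depending only on $J$ and $K$,
\[
\FDR^1(n)\ge\E f(S_\tau,\tau)-\PP(S_K\ge J)-C\varepsilon .
\]
Let $\varepsilon\to0$, then $J\to\infty$, and take the supremum over $\tau$. For $M>2$, repeat one of the partitions; this changes no decision.
\end{proof}

\subsection*{A.3 The individual layer}

\begin{proof}[Proof of Lemma~\ref{le:single}]
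Let $\alpha_i$ be the level at time $i$ and $R$ the total number of rejections. For a null $i$, let $R^{(i)}$ be that number when $p_i$ is replaced by zero. Let $\pi_i\le\alpha_i\le\beta_1$ be the probability of $\delta_i=1$ given the other p-values. If $\delta_i=1$, then $R^{(i)}=R$. If $\delta_i=0$, then $R^{(i)}\ge R+1$, because an extra rejection cannot increase a later counter. Hence
\[
\E\frac{\delta_i}{R\vee1}=\E\frac{\pi_i}{R^{(i)}}
=\E\Big[\frac{\pi_i}{1-\pi_i}\,\frac{1-\delta_i}{R^{(i)}}\Big]
\le\frac1{1-\beta_1}\,\E\frac{\alpha_i}{R+1}.
\]
Sum over the nulls and use $\sum_i\alpha_i\le\alpha(R+1)$.
\end{proof}

The next two proofs divide a sequence of trials into phases, with $i$ trials in phase $i$. If trial $k$ lies in phase $i$, then
\begin{equation}\label{eq:phase}
i(i-1)/2\le k-1,\qquad i\le\sqrt{2k}+1/2 .
\end{equation}
Let $\PP(G=k)=\pi(1-\pi)^{k-1}$ for $k\ge1$. For an integer $d\ge1$ and $x\ge0$,
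\begin{equation}\label{eq:sum}
\E\frac1{d+G+x\sqrt G}\ge\pi\Big\{\log\frac1\pi-\sum_{k=1}^d\frac1k-2.613\,x\Big\}.
\end{equation}
Indeed, the fraction is at least $1/(d+G)-xG^{-3/2}$. Moreover, $\E\{1/(d+G)\}\ge\pi\sum_{k>d}(1-\pi)^k/k$ and $\E G^{-3/2}\le\pi\sum_kk^{-3/2}<2.613\,\pi$.

\begin{proof}[Proof of Theorem~\ref{th:nested}]
Use (G1)--(G3) and $\ell$ as above. Labels refer to layer 2, and $N$ is one null group. A \emph{trial} consists of a signal of range $\ell+1$ in a new group, followed by $\ell$ nulls from $N$. For $i=1,\dots,I$, phase $i$ consists of $i$ trials followed by:
\begin{enumerate}
\item $L$ nulls from $N$;
\item a signal of range $\ell+L+1$, in the group of the last trial's signal;
\item a signal of range 1 in a new group $B$;
\item $D$ singleton nulls;
\item a signal of range $\ell+L+D+2$ in $B$.
\end{enumerate}
Here $L$ blocks part 3, and $D$ is chosen by (G3) for an $r$ that blocks all later phases. As before, we discard events whose total probability tends to zero with $\varepsilon$, for fixed $I$.

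While $N$ is undiscovered, both counters equal 1 after each trial's signal. The trial then discovers $N$ with probability in $[q-\varepsilon,q]$. If $N$ is still undiscovered after the trials of phase $i$, then part 2 passes in layer 1 and is skipped in layer 2. Parts 1, 3 and 4 fail in layer 2. Part 5 resets both counters. The phase rejects $i+2$ signals.

Suppose that $N$ is discovered in trial $k$, which lies in phase $i$. The remaining trial signals of the phase pass, and layer 2 reaches part 3 with counter 1. So does layer 1, because part 2 resets it. Part 3 therefore discovers $B$, and part 4 leaves both counters at $r$ or more. Layer 2 skips part 5. Every signal in a later phase belongs to a group that first appears in that phase, and so fails in layer 2.

Each layer now has at least one false discovery, and at most $1+\sum_{i'\le i}(i'+2)$ true ones. By \eqref{eq:phase}, both FDPs are at least
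\[
\frac1{i(i+5)/2+2}\ge\frac1{3+k+3\sqrt{2k}} .
\]
Let $\varepsilon\to0$ and then $I\to\infty$, and apply \eqref{eq:sum} with $\pi=q$, $d=3$ and $x=3\sqrt2$. The constant subtracted is strictly less than 13, so a finite design achieves the stated bound.
\end{proof}

\subsection*{A.4 General rules}

\begin{proof}[Proof of Theorem~\ref{th:all}]
By repeating a partition, it suffices to take $M=1$. Assumption~\ref{as:rule}(a) gives $w(h)<\infty$, so $a(h0^j)\le w(h0^j)\to0$ as $j\to\infty$.

Start from a word with $k$ ones, and let $R_t$ be the number of discoveries among $t$ singleton uniform nulls. Then $\E R_t$ equals the expected sum of the levels, so $\E R_t\le A+\kappa(k+\E R_t)$. Thus an infinite string of such nulls produces finitely many discoveries, and the reserve along it tends to zero almost surely.

Fix $I\ge1$ and $\varepsilon\in(0,\rho)$, and put $v=\rho\varepsilon/2$. We first build a stream from left to right, and insert some padding afterwards. Let $\cH$ denote the finite set of all words no longer than the unpadded stream built so far. Let $N$ be one null group. There are three kinds of pieces.

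A \emph{sure signal} has a p-value uniform on $(0,\min_{\cH}a)$. A \emph{trial} consists of $\ell$ nulls from $N$, where $w(h0^\ell)\le\varepsilon$ for all $h\in\cH$. For a \emph{gate}, let $u=\min_{\cH}a$ at its start, and append the following parts, updating $\cH$ after each:
\begin{enumerate}
\item $L$ nulls from $N$, where $a(h0^L)\le\varepsilon u$ for all $h\in\cH$;
\item a signal in a new group $B$, with p-value uniform on $(0,u)$;
\item enough singleton nulls that, from any $h\in\cH$, the reserve ends at most $\varepsilon v$ with probability at least $1-\varepsilon$;
\item a sure signal in $B$;
\item $D$ signals in a new group $B'$, with p-values uniform on $(0,v)$, where $w(h0^D)\le\rho/2$ for all $h\in\cH$.
\end{enumerate}
The stream starts with $k_0$ sure signals in new groups. For $i=1,\dots,I$, phase $i$ has $i$ trials, separated by $i-1$ sure signals in new groups, and then a gate.

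Now work from the last gate to the first. For each gate, choose $\eta>0$ such that all p-values after it, including later padding, are at least $\eta$ with probability at least $1-\varepsilon$. Immediately after its part 5, insert $L'$ nulls labelled $B'$. Choose $L'$ so that $w(h0^{L'})\le\eta$ for every $h$ in the set $\cH$ at that point. If a run has skipped all earlier padding, its word belongs to the set $\cH$ used to choose the current piece.

Consider such a run as it enters a gate. Each step below fails with probability at most $\varepsilon$, and we discard those failures.

\emph{Suppose that $N$ is undiscovered.} The last trial has left a reserve of at most $\varepsilon$. So no null in parts 1 and 3 is rejected, and part 2 fails by the choice of $L$. Part 4 discovers $B$, and the reserve becomes at least $\rho$. If all tests in part 5 fail, their levels sum to at least $\rho/2$. This has probability at most $\exp\{-\rho/(2v)\}\le\varepsilon$. Hence $B'$ is discovered, and the rest of part 5 and the padding are skipped. The next phase starts from a word ending in a one.

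\emph{Suppose that $N$ is discovered.} Part 1 is skipped, and part 2 discovers $B$. Part 3 lowers the reserve to at most $\varepsilon v$, and part 4 is skipped. In part 5 and the padding, a test at level $x$ rejects with probability at most $x/v$, so there is no discovery. The reserve is then at most $\eta$, and no later discovery is made.

Phase $i$ thus gives $i+1$ true discoveries in the first case and $i$ in the second. If $N$ is discovered in trial $k$, which lies in phase $i$, there are $k_0+i(i+3)/2-1$ true discoveries in total. By \eqref{eq:phase}, the final FDP is at least
\[
\frac1{k_0+i(i+3)/2}\ge\frac1{k_0+k+\sqrt{8k}} .
\]

Until $N$ is discovered, each trial starts with reserve at least $\rho$. It therefore discovers $N$ with conditional probability at least $1-e^{-(\rho-\varepsilon)}$. So, for $k\le I(I+1)/2$, the probability that $N$ is discovered by trial $k$ and no discarded event occurs is at least $1-e^{-k(\rho-\varepsilon)}-O(I\varepsilon)$. The last display decreases in $k$. Letting $\varepsilon\to0$ and then $I\to\infty$, we may therefore apply \eqref{eq:sum} with $\pi=1-e^{-\rho}$, $d=k_0$ and $x=\sqrt8$. This gives
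\[
\sup\FDR^1(n)\ge\pi(y-8.4),\qquad y=\log\frac1{\rho k_0}.
\]
If $y\le9$, the theorem is trivial. Otherwise use $\pi\ge\rho-\rho^2/2$ and $\rho y\le1/e$ to obtain $\pi(y-8.4)\ge\rho(y-9)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:warm}]
Let $\xi_k$ indicate that the $k$-th discovery in layer $m$ exists and is triggered by a null hypothesis. Every false group discovery is triggered by a null, so
\[
\max_{t\le n}\FDP^m(t)\le\sup_{k\ge1}\frac{\xi_1+\dots+\xi_k}{k}.
\]
Let $\mathcal G_k$ be the information at the $k$-th discovery, or at time $n$ if there is none. The levels used while waiting for that discovery sum to at most $\rho_k$. Hence $\E(\xi_k\mid\mathcal G_{k-1})\le\rho_k$, and the martingale differences $\Delta_k=\xi_k-\E(\xi_k\mid\mathcal G_{k-1})$ satisfy $\E\Delta_k^2\le\rho_k$.

The H\'ajek--R\'enyi inequality for martingales \citep{chow1960} states that
\[
\PP\Big(\sup_k\frac{|\Delta_1+\dots+\Delta_k|}{k}\ge x\Big)\le\frac{\sigma^2}{x^2},
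\qquad \sigma^2=\sum_k\frac{\E\Delta_k^2}{k^2}.
\]
The supremum therefore has expectation at most $2\sigma$. Fix an integer $K\ge0$. Bound the contribution of each $\xi_k$ with $k\le K$ by $\xi_k/k$, and apply the inequality to the remaining differences. We obtain
\[
\E\max_{t\le n}\FDP^m(t)\le\sum_{k\le K}\frac{\rho_k}k+\rho+2\Big(\sum_{k>K}\frac{\rho_k}{k^2}\Big)^{1/2}.
\]
For $K=0$, the last sum is at most $2\rho/k_0$, which gives the bound $\rho+\sqrt{8\rho/k_0}$. For $K=\max(k_0,\lceil1/\rho\rceil)$, the last sum is at most $\rho/K\le\rho^2$. The first sum is at most
\[
\rho\{1+\log(K/k_0)\}\le\rho\Big(1+\log2+\log_+\frac1{\rho k_0}\Big).
\]
This gives the other bound.
\end{proof}

\end{document}
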